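# Limits of decentralized control for stream processing networks with drifting rates

Claude

*Autonomous unpublished manuscript*

**Abstract** The consumption and production rates in a stream processing network change while reports about them are still in transit. We determine how much weighted throughput this costs in the worst case, in the bufferless CPU allocation model of Liu, Tang, Xia and Zhang. Parameters change by a factor of at most $e^\delta$ per time unit, and information travels one hop per time unit. Consider networks of depth at most $h$ and diameter at most $2h$, with at most $N$ processing units, of which at most $n$ feed other units. For $20\le h\le n\le N$ and $0<\delta\le1$, the best decentralized mechanism loses a factor
$$\exp\Theta\big(\min\{\delta h^2,\ (\delta n^2)^{1/3},\ \ln N\}\big)$$
against the instantaneous optimum. If all decisions are made at one fixed node, the middle term becomes $(\delta nh)^{1/2}$. The lower bounds allow unlimited messages and computation, and they also hold for time-averaged throughput. The matching mechanisms rest on a covering lemma for longest paths with uncertain lengths.

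**Keywords** Stream processing · Resource allocation · Distributed algorithm · Delayed information · Lower bound

## 1 Introduction

Stream processing applications, such as network monitoring and market surveillance, pass data through a graph of filters and joins that share a pool of CPU resource. The volume that a filter emits depends on the content of its input, so the best division of the resource changes over time. News of a change needs time to cross the network. Every allocation is therefore based on information that is partly out of date.

Liu et al. (2009) formulate the static allocation problem as a linear program and develop distributed algorithms for it. One of their main reasons for decentralizing is adaptivity. In their Sect. 7.3, changed rates are reported to the top node at one hop per time unit, new allocations travel back, and the throughput is compared with the current optimum. Their simulations on random trees of depth 7 show good tracking, but they give no guarantee under continual change. This leaves two questions. How well can any mechanism track the optimum? And how much is gained by making decisions throughout the network rather than at one node?

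We answer both questions for worst-case drift, up to a constant factor in the logarithm of the loss (Theorem 1). Let $\delta\le1$ be the drift rate, $h$ the depth, and $n$ the number of units that feed other units, and assume that the diameter is at most $2h$. There are three main consequences.

- A fraction $1-\epsilon$ of the optimum, with $\epsilon\le1/2$, can be guaranteed only if $\delta=O(\epsilon/h^2)$. This is so even on trees, and the order is tight.
- If $n\ge\delta h^3$, the better of two simple rules is optimal up to a constant in the exponent. The rules are to re-solve the program on old data, and to split the resource equally.
- If $n$ is much smaller than $\delta h^3$, a large improvement is possible. Take $\delta$ fixed, $h=n$, and no limit on the number of output units. Re-solving at the top node loses $e^{\Theta(n^2)}$, the best fixed controller loses $e^{\Theta(n)}$, and the best decentralized mechanism loses $e^{\Theta(n^{2/3})}$.

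We also treat a variant in which information travels downstream instantly, as it might by riding on the data. For $\delta h\le1$, the loss is then at most polynomial in $1+\delta n^2$ (Theorem 2).

The closest earlier work in spirit is that of Papadimitriou and Yannakakis (1993), who measure the worst-case cost of solving a static linear program when each agent sees only part of it. See also Irani and Rabani (1996). Delayed information patterns go back to Witsenhausen (1971), and Ying and Shakkottai (2011) and Reddy et al. (2012) characterize wireless throughput under delayed knowledge of Markov channels. For stream processing and fork-join networks, Amini et al. (2006) give an adaptive controller, Zhao et al. (2010) give convergent distributed algorithms, and Li et al. (2026) give throughput-optimal control. Tracking bounds in time-varying optimization typically assume smooth, strongly convex objectives (Simonetto et al. 2020). We know of no earlier lower bound on tracking in the present model.

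Our lower bounds use the standard indistinguishability argument of distributed computing. One step of our upper bounds is a fractional form of the idea of Ullman and Yannakakis (1991) that a long path meets a random sample of nodes. The main new tool is Lemma 3, which locates all the longest-path values of an uncertain network with few binary questions.

Section 2 describes the model and states the results. Section 3 analyzes the two simple rules. Sections 4 and 5 prove the lower bounds for trees and for networks with joins. Section 6 proves the covering lemma, and Sect. 7 builds the matching mechanisms. Section 8 concludes.

## 2 Model

### 2.1 The static problem

The processing units are the nodes of a connected directed acyclic graph $G$. With one unit of CPU, node $j$ consumes $\alpha_i^j$ units of flow from each predecessor $i$ and produces $\beta_k^j$ units for each successor $k$. We normalize the total resource to 1 and collect the parameters of Liu et al. (2009) into a vector $\theta=(\gamma,u,c)$:

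- $\gamma_{ij}=\alpha_i^j/\beta_j^i>0$ is the *ratio* of link $(i,j)$;
- $u_j\in(0,\infty]$ is the largest amount of CPU that the sources attached to $j$ can keep busy, with $u_j=\infty$ if there are none;
- $c_j\ge0$ is the value delivered to the sinks attached to $j$ per unit of CPU used at $j$.

The allocation problem is
$$
\mathrm{OPT}(\theta)=\max\Big\{\sum_j c_jy_j:\ \sum_jy_j\le1,\quad 0\le y_j\le u_j,\quad \gamma_{ij}y_j\le y_i\ \text{ for all links }(i,j)\Big\}. \tag{LP}
$$

Let $\Gamma_{ij}$ be the largest product of ratios along a directed path from $i$ to $j$. Here $\Gamma_{jj}=1$, and $\Gamma_{ij}=0$ if there is no such path. An allocation $x\ge0$ computed from old data may violate the flow constraints. We credit it with the largest $y\le x$ that satisfies them, so its value is
$$
V_\theta(x)=\sum_jc_j\min_{i:\,\Gamma_{ij}>0}\frac{\min(x_i,u_i)}{\Gamma_{ij}}. \tag{1}
$$
As in (LP), data are not buffered for later use.

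A node is *inner* if it has a successor in $G$, and *terminal* otherwise. Let $d(i,j)$ be the distance in $G$ with directions ignored. The class $\mathcal G(h,n,N)$ consists of the graphs with at most $N$ nodes, at most $n$ inner nodes, at most $h$ nodes on any directed path, and diameter at most $2h$. We allow $N=\infty$, meaning no limit. The diameter condition is automatic if a top node reaches all other nodes, which is the case in all our examples.

### 2.2 Drift and information

A *history* is a sequence $\theta(t)$, $t\in\mathbb Z$, in which each coordinate changes by a factor in $[e^{-\delta},e^\delta]$ per step. Node $j$ measures $u_j$, $c_j$ and the ratios of its incoming links. The *view* of $j$ at time $t$ consists of the measurements of every node $i$ up to time $t-d(i,j)$. This is everything that $j$ could learn from messages of unlimited size.

A mechanism knows $G$ and $\delta$. It must keep $x(t)\ge 0$ and $\sum_jx_j(t)\le1$ in every history. We distinguish three types, each more general than the one before.

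1. In a *centralized* mechanism, a controller node $o$ is fixed before the history is chosen, and $x_j(t)$ is a function of the view of $o$ at time $t-d(o,j)$.
2. In a *decentralized* mechanism, $x_j(t)$ is a function of the view of $j$ at time $t$.
3. A *feed-forward* mechanism is decentralized, except that information crosses a link instantly in the direction of the data. It still needs one time unit in the opposite direction.

A mechanism has *loss* at most $\rho$ if $V_{\theta(t)}(x(t))\ge\mathrm{OPT}(\theta(t))/\rho$ for all histories and times. Let $\rho_{\rm cen}\ge\rho_{\rm dec}\ge\rho_{\rm ff}$ denote the best losses of the three types, each taken on the worst graph in $\mathcal G(h,n,N)$.

Throughout, $20\le h\le n\le N$ and $0<\delta\le1$. All implied constants are absolute, and we make no attempt to optimize them.

**Theorem 1** *The optimal losses satisfy*
$$
\ln\rho_{\rm dec}=\Theta\big(\min\{\delta h^2,\ (\delta n^2)^{1/3},\ \ln N\}\big),
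$$
$$
\ln\rho_{\rm cen}=\Theta\big(\min\{\delta h^2,\ (\delta nh)^{1/2},\ \ln N\}\big).
$$

**Theorem 2** *If also $\delta h\le1$, then*
$$
\ln\rho_{\rm ff}=\Theta\big(\min\{\delta h^2,\ \ln(1+\delta n^2)\}\big).
$$

## 3 Global but outdated information

Any controller can collect $\theta(t-4h)$ and distribute it by time $t$. This vector is therefore available to every node in all three types of mechanism.

**Lemma 1** $\rho_{\rm cen}\le\min\{e^{16\delta h^2},N\}$.

*Proof* Each path contributing to (1) involves at most $h+1$ parameters. Hence, for every $x$, the values $V_{\theta(t)}(x)$ and $V_{\theta(t-4h)}(x)$ differ by a factor of at most $e^{4\delta h(h+1)}\le e^{8\delta h^2}$. An allocation that is optimal for $\theta(t-4h)$ thus has loss at most $e^{16\delta h^2}$.

If $y$ solves (LP), then $y/N$ satisfies the flow constraints and lies below the equal split. So the equal split has loss at most $N$. □

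## 4 A lower bound for trees

All our examples use the same kind of drift. Fix an integer $T\ge1$ and divide the times $t\ge0$ into *periods* of length $3T$. Put
$$
\varphi(t)=\min\{\tau,\ T,\ 3T-\tau\},\qquad \tau=t\bmod 3T,
$$
and let $\varphi(t)=0$ for $t<0$. The mean of $\varphi$ over a period is $2T/3$, and $\varphi=T$ for more than a third of the period.

Certain links are designated *active*. For each period, an independent random choice selects some of them. A selected link has ratio $e^{-\delta\varphi(t)}$, and the other active links have ratio 1. All remaining parameters are constant. This is a valid history, because $\varphi$ changes by at most 1 per step and vanishes at the start of each period. It can be realized by varying production rates only.

If information needs at least $3T$ time units to travel from the active links to a node, then that node's view is independent of the current choice throughout the period. We use this to bound the expected total value in a period. The resulting lower bounds therefore also apply to time averages, and to randomized allocation rules in expectation.

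**Proposition 1** *Let $\mu_0=\min\{\delta h^2,\ln(1+\delta n^2)\}$. There is a rooted tree in $\mathcal G(h,n,n)$ on which every feed-forward mechanism has loss at least $e^{\mu_0/1800}$.*

*Proof* Set
$$
T=\Big\lceil\tfrac1{20}\sqrt{\mu_0/\delta}\Big\rceil,\qquad q=\Big\lfloor\frac{n-1}{4T+1}\Big\rfloor.
$$
Since $T\le h/20+1$, we have $8T+3\le h\le n$, and so $q\ge2$. The root feeds $q$ *legs*, each a directed path $v_0,v_1,\dots,v_{4T}$. This tree lies in $\mathcal G(h,n,n)$.

Let $\xi>0$ be small. The link from the root to $v_0$ has ratio $\xi$, and $(v_0,v_1)$ has ratio $1/\xi$. The last $T$ links of each leg are active, and the remaining links have ratio 1. All $u_j$ are infinite. The last node of each leg has $c=1/\xi$, and all other nodes have $c=0$. In each period we select the active links of one uniformly random leg.

Write $a(t)=e^{\delta T\varphi(t)}$. The selected leg yields at most $a(t)$ times the CPU of its node $v_0$. Any other leg yields at most the CPU of its own $v_0$. The allocations of these $q$ nodes sum to at most 1. They are independent of the current choice, because news of it must travel at least $3T$ links upstream. Thus
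$$
\mathbb E\,V\le1+\frac{a(t)-1}{q}.
$$
Serving only the selected leg shows that $\mathrm{OPT}\ge a(t)/(1+\xi+4T\xi e^{\delta T^2})$.

Let $A$ be the mean of $a(t)$ over a period. By Jensen's inequality, $A\ge e^{2\delta T^2/3}\ge e^{\mu_0/600}$. Letting $\xi\to0$, we find that the loss is at least
$$
\frac{qA}{A+q-1}\ \ge\ \min(A,q)^{1/3}. \tag{2}
$$
To check (2), note that the left side is nondecreasing in $A$ and $q$. For $A\le2$ it is at least $2A/(A+1)\ge A^{1/3}$. For $m=\min(A,q)\ge2$ it is at least $m^2/(2m-1)\ge m^{1/3}$.

It remains to bound $q$. If $T=1$, then $q\ge n^{1/3}\ge e^{\mu_0/9}$, since $\mu_0\le3\ln n$. If $T\ge2$, then $T\le\frac1{10}\sqrt{\mu_0/\delta}$, and
$$
q\ge\frac n{10T}\ge\sqrt{\frac{\delta n^2}{\mu_0}}\ge\sqrt{\frac{e^{\mu_0}-1}{\mu_0}}\ge e^{\mu_0/4}.
$$
In both cases (2) gives the claim. □

Since $\mu_0\ge\ln(1+\delta h^2)$, Proposition 1 and Lemma 1 give the threshold $\delta=\Theta(\epsilon/h^2)$ stated in the introduction.

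*Remark 1* Suppose that the top node simply solves (LP) with the latest parameters it has received. Take two legs with $T=\lfloor h/10\rfloor$, and double the value $c$ on the first. For small $\xi$, the second leg receives no CPU during the first period. Selecting that leg causes a loss approaching $e^{\delta T^2}/2$. Thus the exponent $\delta h^2$ is unavoidable for re-solving, even on a tree with at most $h$ nodes. A moving average of past allocations does not help in this example.

## 5 Lower bounds for networks with joins

In the tree above, each alternative use of the CPU needs its own long path. Joins allow $2q$ long paths to hide the best of $2^q$ alternatives.

A *selector* consists of a fork node, $2q$ directed paths of equal length leaving it, and $2^q$ terminal nodes. We call the paths *wires* and arrange them in $q$ pairs. A string $\sigma\in\{0,1\}^q$ names one wire from each pair. The terminal node $\sigma$ is a successor of the last node of each wire that it names. The first $b$ links of every wire are active. In each period we draw $\sigma$ uniformly and select the active links on its wires.

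We place one or two selectors in a network with a top node. Put
$$
H=\delta bT,\qquad \xi=e^{-H}/(2n).
$$
The top node has $u=\xi$, and all other $u_j$ are infinite. Links into terminal nodes have ratio $\xi e^H$, and the other inactive links have ratio 1. Terminal nodes have $c=1$, and inner nodes have $c=0$. If there are two selectors, only one of them drifts.

**Lemma 2** *Suppose that the network has at most $n$ inner nodes and that $H\ge2q$. If the allocations of the terminal nodes are independent of the current choice $\sigma$, then the loss is at least $2^q/18$.*

*Proof* No inner node can use more than $\xi e^H=1/(2n)$ units of CPU. When $\varphi=T$, the wires of $\sigma$ can supply node $\sigma$ up to level 1. Giving half of the resource to the inner nodes and half to $\sigma$ then yields value $1/2$. Hence the mean of OPT over a period is at least $1/6$.

Every other terminal node depends on an unselected wire, so it yields at most $e^{-H}$ at any time. Node $\sigma$ yields at most $x_\sigma$, and $\mathbb E\,x_\sigma\le2^{-q}$ by independence. Thus
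$$
\mathbb E\,V\le2^{-q}+2^{q+1}e^{-H}\le3\cdot2^{-q}
$$
at all times. □

**Proposition 2** *The lower bounds of Theorem 1 hold on networks with a top node and a single source.*

*Proof* Let $\mu$ be the minimum in the bound under consideration. In both cases $\mu\le n$ and $\mu\le\delta h^2\le\delta n^2$. So $\mu_0\ge\ln(1+\mu)$, and Proposition 1 settles the case $\mu<8000$.

Assume $\mu\ge8000$ and put $q=\lfloor\mu/800\rfloor\ge10$. Then $2^q\le N^{1/1000}$ and $2^q/18\ge2^{q/2}=e^{\Omega(\mu)}$. It suffices to meet the hypotheses of Lemma 2 within $\mathcal G(h,n,N)$.

*Decentralized mechanisms.* Use one selector, whose fork is the top node. Let
$$
b=T=\Big\lceil\tfrac1{20}\sqrt{\mu/\delta}\Big\rceil,
$$
and give each wire $4T$ links. Then $H\ge\mu/400\ge2q$, and the depth is $4T+2\le h$. Since $\mu^3\le\delta n^2$, the number of inner nodes is
$$
1+8qT\le1+\frac{\mu^{3/2}}{2000\sqrt\delta}+\frac\mu{100}\le\frac n2.
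$$
There are at most $N/2$ terminal nodes. Each is at distance more than $3T$ from every active link, so their allocations are independent of $\sigma$.

*Centralized mechanisms.* Let
$$
T=\lfloor h/8\rfloor,\qquad b=\lceil\mu/(8\delta h)\rceil\le h/8+1.
$$
The top node feeds two paths of $3T$ links. Each path ends in the fork of a selector whose wires have $b$ links. Then $H\ge\mu/128\ge2q$, and the depth is $3T+b+2\le h$. Since $\mu^2\le\delta nh$, the number of inner nodes is
$$
1+6T+4qb\le1+\frac{3n}4+\frac n{1600}+\frac\mu{200}\le0.81\,n.
$$
There are $2^{q+1}\le0.19\,N$ terminal nodes.

The two selectors are at distance $6T$ from each other. Wherever the controller is placed, one of them is at distance at least $3T$ from it. Let that selector drift. The entire allocation is then independent of $\sigma$. □

## 6 A covering lemma for longest paths

A selector hides one bit in each pair of wires. One might expect a dense network, with many overlapping long paths, to hide far more. The next lemma shows that it cannot.

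Consider an acyclic graph with real numbers $a_j$ on its nodes and $\omega_{ij}$ on its links. Define
$$
F_j(f)=\max\Big\{a_j,\ \max_{(i,j)}\,(f_i+\omega_{ij})\Big\}.
$$
The solution of $f=F(f)$ is the vector of longest-path values. For $\varepsilon>0$, let $\mathcal F$ be the set of vectors with $|f_j-F_j(f)|\le\varepsilon$ for all $j$. It contains every longest-path vector obtained by changing each $a_j$ and $\omega_{ij}$ by at most $\varepsilon$.

**Lemma 3** *Suppose that the graph has at most $n$ inner nodes. For every integer $m\ge1$ there is a list of at most $2^{4n/m}$ vectors such that every $f\in\mathcal F$ is within $5m\varepsilon$ of one of them in all coordinates.*

*Proof* We first treat the inner nodes, whose predecessors are also inner. Divide all quantities by $2\varepsilon$, and subtract $1/2$ from every $a_j$ and $\omega_{ij}$. The condition on $f$ becomes
$$
F_j(f)\le f_j\le F_j(f)+1. \tag{3}
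$$

We locate an unknown $f$ by yes/no questions. Nodes are admitted in topological order, and each admitted node carries an interval $[L_j,U_j]$ that contains $f_j$. All ties are broken by a fixed rule.

**Algorithm 1** (Locating a longest-path vector)

1. Go through the admitted nodes in order. Replace $L_j$ by $\max\{L_j,F_j(L)\}$ and $U_j$ by $\min\{U_j,F_j(U)+1\}$.
2. If some interval has width more than $4m$, ask the question described below, update the intervals, and return to step 1.
3. Otherwise, stop if all inner nodes are admitted. If not, admit the next node $j$ with the interval $[F_j(L),F_j(U)+1]$ and return to step 1.

Steps 1 and 3 keep $f_j$ in its interval, by (3) and the monotonicity of $F$. A new interval has width at most $4m+1$. After step 1, every admitted node satisfies
$$
L_j\ge F_j(L),\qquad U_j\le F_j(U)+1. \tag{4}
$$

We now describe the question. If the interval of $j$ has width more than 1, then (4) rules out $F_j(U)=a_j$. So $F_j(U)$ is attained at a predecessor $i$, and
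$$
L_i+\omega_{ij}\le L_j,\qquad U_i+\omega_{ij}\ge U_j-1. \tag{5}
$$
In particular, the width at $i$ is at least the width at $j$ minus 1.

Starting from a node $j_0$ of width more than $4m$, we can therefore follow such predecessors to obtain $j_1,\dots,j_{2m}$. Let $s_k$ be the $\omega$-length of this path from $j_k$ to $j_0$, and put $\tau=L_{j_0}+m$. Summing (5) gives
$$
L_{j_k}+s_k\le\tau-m,\qquad U_{j_k}+s_k\ge\tau+m\qquad(0\le k\le2m). \tag{6}
$$
By (3), the sequence $f_{j_k}+s_k$ is nonincreasing in $k$. We ask whether $f_{j_m}+s_m\ge\tau$.

- If so, we raise $L_{j_k}$ to $\tau-s_k$ for all $k\le m$.
- If not, we lower $U_{j_k}$ to $\tau-s_k$ for all $k\ge m$.

Both updates are valid. By (6), either answer shortens $m+1$ intervals by at least $m$ each.

The total width increases only at admissions, and by at most $n(4m+1)$ in all. Hence the number of questions is at most
$$
\frac{n(4m+1)}{m(m+1)}\le\frac{4n}{m}.
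$$
The algorithm is deterministic, so it has at most $2^{4n/m}$ outcomes. For each outcome, list the vector $g$ of midpoints of the final intervals. Its error is at most $2m$, which is $4m\varepsilon$ in the original units.

Finally, return to the original $F$ and set $g_j=F_j(g)$ at each terminal node. The error there is at most $4m\varepsilon+\varepsilon\le5m\varepsilon$. □

## 7 Mechanisms that attain the bounds

If $\delta h^2\le1$, all three minima in Theorems 1 and 2 are $\Theta(\delta h^2)$, and Lemma 1 suffices. We assume from now on that $\delta h^2\ge1$. We fix a time $t$, and parameters written without an argument refer to this time.

### 7.1 Reduction to a list of guesses

Put
$$
\ell=\lceil1/(\delta h)\rceil\le h,\qquad K=e^4.
$$
Call a path *short* if it has at most $\ell$ nodes. The product of the ratios on a short path changes by a factor of at most $K$ between times $t-4h$ and $t$.

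Let $\hat\Gamma_{ij}$ be the largest such product over short paths from $i$ to $j$ at time $t-4h$, or 0 if there is none. Define
$$
B_k=\sum_i\hat\Gamma_{ik}\ge1,\qquad x_i^0=\frac1n\sum_{k\text{ inner}}\frac{\hat\Gamma_{ik}}{B_k}.
$$
Every node can compute these quantities, and $\sum_ix_i^0\le1$. In the *background allocation* $x^0$, each inner node spreads a budget of $1/n$ over itself and its nearby suppliers.

The effect of distant, current parameters is captured by the vector $f$ defined by
$$
f_j=\max\Big\{\ln B_j,\ -\ln u_j,\ \max_{(i,j)}\,(f_i+\ln\gamma_{ij})\Big\}. \tag{7}
$$
Equivalently, $e^{f_j}=\max_k\max(B_k,1/u_k)\,\Gamma_{kj}$. The next lemma says that $e^{-f_j}$ is essentially a limit on the activity of $j$. Below this limit, a multiple of the background allocation meets every requirement that $j$ imposes through a long path.

**Lemma 4**

(i) *Every feasible $y$ for (LP) satisfies $\hat\Gamma_{ij}y_j\le Ky_i$ and $y_j\le Ke^{-f_j}$.*

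(ii) *If $0\le z\le e^{-f_j}$, then for every node $i$,*
$$
\Gamma_{ij}z\le u_i,\qquad \Gamma_{ij}z\le K\max\Big\{\hat\Gamma_{ij}z,\ \frac n\ell\,x_i^0\Big\}.
$$

*Proof* (i) We have $\hat\Gamma_{ij}\le K\Gamma_{ij}$ and $\Gamma_{ij}y_j\le y_i$, which gives the first inequality. Summing it over $i$ gives $B_ky_k\le K$ for all $k$. Together with $y_k\le u_k$ and $\Gamma_{kj}y_j\le y_k$, this gives $e^{f_j}y_j\le K$.

(ii) The first inequality follows from the formula for $e^{f_j}$. For the second, assume $\Gamma_{ij}>0$ and take a path that attains it. If the path is short, then $\Gamma_{ij}\le K\hat\Gamma_{ij}$. Otherwise each of its first $\ell$ nodes $k$ is inner and satisfies
$$
\Gamma_{ij}z\le K\hat\Gamma_{ik}\Gamma_{kj}z\le K\hat\Gamma_{ik}/B_k.
$$
Summing over these nodes gives $\ell\,\Gamma_{ij}z\le Knx_i^0$. □

Choose a maximal set of *centers* at pairwise distance more than $2\ell$. Assign each node to a center within distance $2\ell$. This partitions the nodes into *groups*.

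There are at most $2n/\ell$ groups. This is clear if there is only one center. Otherwise the balls of radius $\ell$ around the centers are disjoint, and each contains an undirected path with $\ell$ links. Every link has an inner endpoint, so each ball contains at least $\ell/2$ inner nodes.

An *$(M,\Lambda)$-list* for a group $J$ consists of:

- an estimate $\hat c$ with $e^{-\Lambda}c_j\le\hat c_j\le e^\Lambda c_j$ for $j\in J$;
- at most $M$ vectors $g\in\mathbb R^J$, one of which is within $\Lambda$ of $f$ on $J$.

We require that all nodes within distance $3\ell$ of the center can compute the same list at time $t$. They need not know which vector is the accurate one.

**Algorithm 2** (Allocation from lists)

1. For each group $J$ and each listed vector $g$, solve
$$
\max\Big\{\sum_{j\in J}\hat c_jz_j:\ 0\le z_j\le e^{-g_j-\Lambda},\quad \sum_i\max_{j\in J}\hat\Gamma_{ij}z_j\le1\Big\}, \tag{8}
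$$
breaking ties by a fixed rule. Put $X_i^{J,g}=\max_{j\in J}\hat\Gamma_{ij}z_j$.
2. Allocate
$$
x_i=\frac12x_i^0+\frac{\ell}{4nM}\sum_{J,g}X_i^{J,g}.
$$

The vector $X^{J,g}$ vanishes beyond distance $3\ell$ from the center of $J$, so each node can compute its own allocation. The total is at most 1, because there are at most $2nM/\ell$ pairs $(J,g)$.

**Lemma 5** *If every group has an $(M,\Lambda)$-list at all times, then Algorithm 2 has loss at most $4K^2\delta nh\,Me^{4\Lambda}$.*

*Proof* Let $y$ solve (LP). For each group $J$, let $z$ solve (8) for an accurate vector $g$. Then
$$
e^{-f_j-2\Lambda}\le e^{-g_j-\Lambda}\le e^{-f_j}\qquad(j\in J).
$$
By Lemma 4(i), the restriction of $e^{-2\Lambda}y/K$ to $J$ is feasible for (8). Allowing for the error in $\hat c$ and summing over the groups, we get
$$
\sum_jc_jz_j\ge e^{-4\Lambda}\,\mathrm{OPT}/K.
$$

Put $\kappa=\ell/(4nMK)\le1$. Since $z_j\le e^{-f_j}$, Lemma 4(ii) gives $\kappa\Gamma_{ij}z_j\le\min(x_i,u_i)$ for all $i$ and $j$. By (1), $V_\theta(x)\ge\kappa\sum_jc_jz_j$. The claim follows from $n/\ell\le\delta nh$. □

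### 7.2 Centralized and feed-forward mechanisms

**Proposition 3** *Assume $\delta h^2\ge1$. Then $\ln\rho_{\rm cen}=O(\sqrt{\delta nh})$. If also $\delta h\le1$, then $\rho_{\rm ff}=O(\delta nh)$.*

*Proof* Apply Lemma 3 to recursion (7), using the values of $u$ and $\gamma$ at time $t-4h$. Take $\varepsilon=4\delta h$ and $m=\lceil\sqrt{n/(\delta h)}\rceil$. Together with $\hat c=c(t-4h)$, this gives every group a list with
$$
\log_2M\le4\sqrt{\delta nh},\qquad \Lambda=5m\varepsilon\le40\sqrt{\delta nh}.
$$
The resulting allocation depends only on $\theta(t-4h)$, so the mechanism is centralized. Lemma 5 gives the first claim.

In the feed-forward model, each node knows the current parameters of all its ancestors. A node within distance $3\ell$ of a center is within distance $5\ell$ of every $j$ in that group. It can therefore evaluate (7) at $j$ with the values of $u$ and $\gamma$ from time $t-5\ell$, and it knows $c_j(t-5\ell)$. The error is at most $5\delta\ell h\le10$. Lemma 5 applies with $M=1$ and $\Lambda=10$. □

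### 7.3 The decentralized mechanism

A center knows nearby parameters accurately and distant ones poorly. We use this by constructing its list from the outside in, increasing the accuracy at each step.

**Proposition 4** *If $\delta h^2\ge1$, then $\ln\rho_{\rm dec}=O((\delta n^2)^{1/3})$.*

*Proof* Fix a group $J$ with center $o$. We use only the numbers $B_j$ and the view of $o$ at time $t-3\ell$. Every node within distance $3\ell$ of $o$ has this information at time $t$.

For $p\ge0$, set
$$
r_p=2^{p+1}\big\lceil(n/\delta)^{1/3}\big\rceil,\qquad \Lambda_p=40\,\delta r_p^2.
$$
Since $\delta^2nh^3\ge(\delta h^2)^2\ge1$, we have $(n/\delta)^{1/3}\ge1/(\delta h)$. Hence $r_0\ge2\ell$.

By averaging, there is an integer $R_p\in(r_p,2r_p]$ such that the set $S_p$ of inner nodes at distance exactly $R_p$ from $o$ has at most $n/r_p$ elements. Let $I_p$ be the set of all nodes at distance less than $R_p$. These sets have three properties.

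- $J\subseteq I_0$ and $S_p\subseteq I_{p+1}$.
- Every predecessor of a node in $I_p$ lies in $I_p\cup S_p$.
- The measurements made in $I_p$ at time $t-4r_p$ are available, since $3\ell+2r_p\le4r_p$.

By downward induction on $p$, we construct a list that contains a vector within $\Lambda_p$ of $f$ on $I_p$. We begin at the first $p$ with $r_p\ge2h$. There $S_p$ is empty, so no earlier list is needed. Each step has two parts.

*Refining the boundary.* The list for $I_{p+1}$ has accuracy $\Lambda_{p+1}=4\Lambda_p$. For each of its vectors and each node of $S_p$, divide the interval of radius $4\Lambda_p$ around the listed value into eight equal parts. Take all combinations of their midpoints. This multiplies the size of the list by at most $8^{n/r_p}$. One of the resulting vectors $g'$ is within $\Lambda_p/2$ of $f$ on $S_p$.

*Extending inward.* For each resulting vector $g'$, define $\tilde f$ to equal $g'$ on $S_p$ and to satisfy (7) on $I_p$. If $g'$ is the accurate vector, induction in topological order gives $|\tilde f_j-f_j|\le\Lambda_p/2$ on $I_p$.

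The vector $\tilde f$ depends on current parameters, but Lemma 3 covers it. Use the graph on $I_p\cup S_p$ formed by the links that enter $I_p$. Take $a_j=g'_j$ on $S_p$, and for $j\in I_p$ take
$$
a_j=\max\{\ln B_j,\,-\ln u_j(t-4r_p)\},\qquad \omega_{ij}=\ln\gamma_{ij}(t-4r_p).
$$
Then $\tilde f\in\mathcal F$ with $\varepsilon=4\delta r_p$. With $m=r_p$, Lemma 3 gives at most $2^{4n/r_p}$ vectors, one of which is within $20\delta r_p^2=\Lambda_p/2$ of $\tilde f$. Their union over all $g'$ is the required list for $I_p$.

Step $p$ multiplies the size by at most $2^{7n/r_p}$. The final list therefore has
$$
\log_2M\le\sum_{p\ge0}\frac{7n}{r_p}=\frac{14n}{r_0}\le7(\delta n^2)^{1/3},\qquad \Lambda_0\le640\,(\delta n^2)^{1/3}.
$$
The estimate $\hat c=c(t-5\ell)$ is available on $J$, and its logarithmic error is at most $5\delta\ell\le\Lambda_0$. Since $1\le\delta nh\le\delta n^2$, Lemma 5 completes the proof. □

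*Proof of Theorems 1 and 2* The lower bounds are Propositions 1 and 2. For the upper bounds, use the best of the applicable mechanisms from Lemma 1 and Propositions 3 and 4. □

*Remark 2* Theorem 1 needs Algorithm 2 only when the middle term of the minimum is at most $\ln N$. In that case $M\le N^5$, so each node solves only polynomially many linear programs per time unit.

## 8 Concluding remarks

We have determined the worst-case cost of tracking the optimal CPU allocation under drift, up to a constant factor in the exponent, for networks of depth at most $h$ and diameter at most $2h$. Near-optimal tracking requires $\delta h^2$ to be small, whichever mechanism is used. When $\delta h^2$ is large, spreading the resource over a short list of guesses can reduce the loss greatly. Forming those lists locally reduces it further, from a square root to a cube root in the exponent.

Our examples use correlated drift and widely differing CPU costs, so they do not conflict with the simulations of Liu et al. (2009). The optimal loss under independent random perturbations remains open. So does the effect of buffers, which would let a node postpone work until better information arrives.
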